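# The waist and the width of the weighted games poset

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weighted games on $n$ players form a poset $\mathcal W_n$, ranked by the number of losing coalitions, whose middle rank consists of the self-dual games. We show that for every $n\ge 6$ the middle rank is smaller than its neighbors, so $\mathcal W_n$ is not rank-unimodal. We then find the shape of this waist. For $0\le r\le n/2-C\sqrt{n\log n}$, with $C$ an absolute constant, each rank at distance $r$ from the middle is asymptotically $\binom{n-1}{r}$ times as large as the middle rank. Finally, we prove that the largest antichain has $2^{-n+o(n)}|\mathcal W_n|$ elements. Thus a poset with $2^n-1$ ranks reaches its full width, up to a factor $2^{o(n)}$, only $\lfloor n/2\rfloor$ ranks from a middle that is $2^{n+o(n)}$ times narrower.

## 1. Introduction

In a *weighted game*, each of $n$ players holds a nonnegative weight, and a coalition wins when its total weight reaches a quota. Raising the quota turns winning coalitions into losing ones, so it is natural to order games by inclusion of their sets of losing coalitions. This article asks how wide the resulting poset is, and whether it is widest in the middle.

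The ordering goes back to Krohn and Sudhölter [8]. Mason and Parsley [9] studied the poset $\mathcal W_n$ of weighted games whose players are numbered by increasing weight. Its ranks run from $1$ to $2^n-1$, and duality reflects it about the rank $2^{n-1}$. They attach to each game the polytope of its realizations, and show that generic vertical lines through these polytopes trace maximal chains. The games are filters in the coalitions poset $M(n)$, which is rank-unimodal and Sperner [11]. One might expect $\mathcal W_n$ to be rank-unimodal too. Proposition 3.1 shows that this fails for all $n\ge6$.

Earlier asymptotic work concerns the total number of games [2], or of threshold functions. Zuev [14] showed that there are $2^{n^2+o(n^2)}$ threshold functions, and Kahn, Komlós and Szemerédi [7] found their number within a factor $e^{O(n)}$. Xie [13] recently proved an asymptotic formula, which had been claimed by Irmatov [5]. Xie also found the average number of facets of the corresponding regions. These two results are essentially the cases $r=0$ and $r=1$ of our first theorem. Estimates within a factor $e^{O(n)}$ cannot detect the phenomena studied here.

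Write $a_n(k)$ for the number of games of rank $k$, and put
$$b_n=\frac{2^{n^2-3n+2}}{n!\,(n-1)!}.$$
Our first main result, Theorem 3.2, states that
$$a_n(2^{n-1}\pm r)=(1+o(1))\binom{n-1}{r}\,b_n\qquad\text{for }0\le r\le n/2-C\sqrt{n\log n}.$$
The reason is geometric. In this range almost every game of rank $2^{n-1}+r$ is a strict majority rule with exactly $r$ tied votes, so its polytope reaches down to the plane of quota $1/2$. The main work is to show that few polytopes float above that plane. For the remaining $r\le n/2$ the formula holds within a polynomial factor.

Our second main result, Theorem 4.1, states that the largest antichain in $\mathcal W_n$ has $2^{n+o(n)}b_n$ elements. So the exponential growth away from the middle is complete by $r=\lfloor n/2\rfloor$, and $\mathcal W_n$ has the Sperner property up to a factor $2^{o(n)}$. The proof turns the fact that a vertical line meets an antichain at most once into an upper bound on the number of games.

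Section 2 sets up notation and states the four results on random sign matrices that we use, two of which come from the recent preprints [4, 13]. Section 3 treats the ranks near the middle, and Section 4 treats antichains. Section 5 lists what remains open.

## 2. Background

### 2.1. Games as subsets of the cube

As in [9], the normalized weights $w_n\ge\dots\ge w_1\ge0$ with sum $1$ form a simplex $\Delta_n$. A coalition $A$ wins if its weight $w_A$ is at least the quota $q\in(0,1]$. One game lies above another in $\mathcal W_n$ when its winning coalitions are among those of the other [9, Section 3.3]. Its rank is its number of losing coalitions.

We identify a coalition with the point of $Q=\{-1,1\}^n$ that is positive on its members, and put $N=2^{n-1}$. A *pair* is a set $\{x,-x\}\subset Q$. For a vector, $|\cdot|$ is the Euclidean norm. In asymptotic statements $n$ is large, and error terms are uniform in $r$ and in the family of games considered.

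**Definition 2.1.** A *threshold set* is a set $W=\{x\in Q:x\cdot w>\theta\}$ with $(w,\theta)\in\mathbb R^{n+1}$. We call $(w,\theta)$ a *representation* of $W$ if, in addition, no $x\in Q$ has $x\cdot w=\theta$. The set $W$ is *sorted* if it has a representation with $w_n\ge\dots\ge w_1\ge0$. Its *excess* is $N-|W|$. It is a *strict majority* set if $W=\{x:x\cdot w>0\}$ for some $w\ne0$, with ties allowed.

The weighted games are the sorted threshold sets other than $\emptyset$ and $Q$. A game of excess $r$ has rank $N+r$. Duality, $W\mapsto\{x:-x\notin W\}$, reverses inclusion and negates the excess, so $a_n(N-r)=a_n(N+r)$.

A threshold set of excess $r\ge0$ has a representation with $\theta>0$, and hence one with $\theta=1$. The cube is then the disjoint union of $W$, $-W$ and a set $Z(W)$ consisting of $r$ pairs.

**Example 2.2.** With weights $(w_3,w_2,w_1)=(2,1,1)$, strict majority rule has winning coalitions $31$, $32$ and $321$. The vote of $3$ against $21$ is tied, and the excess is $1$. Consensus rule on three players has excess $3$. It is not a strict majority game, since its three ties would force $w=0$. $\Diamond$

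We use the abbreviations
$$U=2^nn!\,b_n=\frac{2N^{n-1}}{(n-1)!},\qquad U_r=\binom{n-1}{r}U=\frac{2N^{n-1}}{r!\,(n-1-r)!}.$$
Thus $N^n/n!=2^nU/(4n)$ and $2^{n^2}/n!=4^nU/(4n)$. We also need Schläfli's classical bound. For $m\in\{N,2N\}$ and $1\le d\le n+1$, the number of regions formed by at most $m$ hyperplanes through the origin of $\mathbb R^d$ is at most
$$2\sum_{i<d}\binom{m-1}{i}=(2+o(1))\frac{m^{d-1}}{(d-1)!}.\tag{1}$$

### 2.2. Symmetry

The group $\Gamma$ of signed permutations acts on threshold sets. It has order $2^nn!$ and contains $n^2$ reflections. The next lemma lets us count threshold sets in place of games.

**Lemma 2.3.**

(a) *If $W$ and $W'$ are sorted and $W\subseteq gW'$ for some $g\in\Gamma$, then $W\subseteq W'$. In particular, each orbit contains exactly one sorted set.*

(b) *Let $\mathcal F$ be a $\Gamma$-invariant family of threshold sets, and let $\mathcal F'$ consist of its members that are fixed by some reflection. Then $|\mathcal F'|\le3n^42^nU$, and the number of orbits in $\mathcal F$ lies between $|\mathcal F|/|\Gamma|$ and $(|\mathcal F|+8|\mathcal F'|+o(U))/|\Gamma|$.*

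*Proof.* (a) Let $\sigma$ be the reflection in $\alpha^\perp$, where $\alpha$ is $e_1$ or some $e_{i+1}-e_i$. To *compress* a subset of $Q$, consider each $x$ with $\alpha\cdot x>0$. If the subset contains $\sigma x$ but not $x$, replace $\sigma x$ by $x$.

Compression preserves inclusion. It fixes a threshold set with weights $w$ if $\alpha\cdot w\ge0$, and applies $\sigma$ to it otherwise. So a sequence of compressions that sorts the weights of $gW'$ carries $gW'$ to $W'$ and fixes $W$.

(b) Following Chow [1], let $c(W)=\sum_{x\in W}x$. If $W$ has weights $w$, then it is the only set of its size that maximizes $w\cdot c$. Hence $W$ and the vector $c(W)$ have the same stabilizer.

This stabilizer is a product of symmetric groups and one group of signed permutations. It is generated by some number $j$ of reflections whose common fixed space has codimension $j$. Its order is at most $(2n)^j$, and at most $8$ if $j\le2$. By averaging, $W$ has a representation with $w$ in the fixed space.

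By (1), the sum of the stabilizer orders over all threshold sets with a given $j$ is at most
$$(2n)^j\,n^{2j}\cdot\frac{3\cdot 2^{n(n-j)}}{(n-j)!}\le(2n^42^{-n})^j\,4^nU.$$
The sum over $j\ge1$ is at most $3n^42^nU$, and the sum over $j\ge3$ is $o(U)$. Finally, the number of orbits is $|\Gamma|^{-1}\sum_{W\in\mathcal F}|\operatorname{Stab}W|$. $\square$

There are $(2+o(1))2^{n^2}/n!$ threshold sets in all [13, Theorem 1]. Lemma 2.3 therefore gives
$$|\mathcal W_n|=(1+o(1))\frac{4^n}{2n}\,b_n.\tag{2}$$

### 2.3. Random sign matrices

A *random sign matrix* has independent entries uniform on $\{-1,1\}$. Theorem numbers below refer to the arXiv versions.

**Theorem 2.4.** *Let $X$ be an $n\times n$ random sign matrix, with $n$ large.*

(a) (Xie [13, Theorem 3].) *With probability $1-o(1)$, the first $n-1$ columns of $X$ are linearly independent, and their span contains no point of $Q$ other than these columns and their negatives.*

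(b) (Hu, Song and Wu [4, Theorem 1.1].) *For $t\ge0$, the probability that $|Xy|\le t$ for some unit vector $y$ is $O(t\sqrt n+n^22^{-n})$.*

(c) (Jain, Sah and Sawhney [6, Theorem 1.5].) *There are constants $\gamma,\eta>0$ such that, for $0\le t\le1$, the probability that $|Xy|\le t$ for some unit vector $y$ with $\|y\|_1\le\gamma\sqrt n$ is at most*
$$n(n-1)2^{-n}+(t+2^{-n})e^{-\eta n}.$$

(d) (Tikhomirov [12, Proposition 3.6].) *For each $\varepsilon>0$ there is $\nu\in(0,1)$ with the following property for large $n$. With probability at least $1-e^{\varepsilon n}2^{-n}$, no unit null vector of an $n\times(n+1)$ random sign matrix lies within distance $\nu$ of a vector with at most $\nu n$ nonzero entries.*

Part (c) is stated in [6] for all "almost constant" unit vectors. For small $\gamma$ these include the vectors above, by Markov's inequality.

## 3. The ranks near the middle

### 3.1. The waist

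We begin with an elementary argument that requires no asymptotics.

**Proposition 3.1.** *For every $n\ge6$ we have $a_n(N\pm1)>a_n(N)$. Hence $\mathcal W_n$ is not rank-unimodal.*

*Proof.* The hyperplanes $w_A=1/2$ cut the interior of $\Delta_n$ into regions, one for each game of rank $N$. Join two regions when they share a wall. The resulting graph is connected. Each wall gives a strict majority game of excess $1$, and different walls give different games. It suffices to find two different cycles, since the graph then has more edges than vertices.

Take $n=6$, and list unnormalized weights in decreasing order. At $(10,9,7,5,4,3)$, the coalitions $65$ and $632$ both have half the total weight. At $(9,7,6,5,4,1)$, the coalitions $65$ and $641$ do, while $632$ does not. For $n>6$, add new players with small distinct positive weights, and add their total to the largest weight. The stated properties persist.

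We have found two intersections of codimension two that meet the interior of $\Delta_n$. A small loop around a generic point of either one gives a cycle, which crosses exactly the hyperplanes containing that intersection. The first cycle crosses the hyperplane of $632$ and the second does not. $\square$

We now state how quickly the poset widens.

**Theorem 3.2.** *There is an absolute constant $C$ such that, uniformly for integers $0\le r\le n/2-C\sqrt{n\log n}$,*
$$a_n(N\pm r)=(1+o(1))\binom{n-1}{r}b_n.$$
*In this range, all but a fraction $o(1)$ of the games of rank $N+r$ are strict majority games. Moreover, for all $0\le r\le n/2$ and large $n$,*
$$(1-o(1))\binom{n-1}{r}b_n\le a_n(N\pm r)\le n^C\binom{n-1}{r}b_n.$$

The proof uses three lemmas. The first constructs the games, and the other two show that there are few others.

### 3.2. Strict majority games

**Lemma 3.3.** *For $0\le r\le n/2$, there are at least $(1-o(1))U_r$ strict majority sets of excess $r$ that are fixed by no reflection.*

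*Proof.* Strict majority sets correspond to the nonzero, relatively open faces of the arrangement of the $N$ hyperplanes $x^\perp$ in $\mathbb R^n$. Call a face *regular* if it lies on exactly $r$ of these hyperplanes and their normals are independent. Regular faces give sets of excess $r$.

For any $h\ne0$, apply (1) inside the intersection of $h^\perp$ with $r$ hyperplanes. This shows that the number of regular faces that meet $h^\perp$ without lying in it is at most
$$\binom Nr\frac{3N^{n-r-2}}{(n-r-2)!}=O(nU_r/N).\tag{3}$$

Choose $h$ generically and let $H=\{w:h\cdot w=1\}$. By Theorem 2.4(a), the induced arrangement on $H$ has $(1/2-o(1))U$ vertices lying on exactly $n-1$ hyperplanes. Fix a generic linear function on $H$. Given such a vertex and $r$ of its hyperplanes, exactly one regular face on those hyperplanes has a closure on which the function is minimized at that vertex.

The face determines the vertex and the hyperplanes. We thus obtain $(1/2-o(1))U_r$ regular faces meeting $H$, and their negatives meet $-H$. A face meeting both $H$ and $-H$ is counted in (3). So there are at least $(1-o(1))U_r$ regular faces.

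Suppose a regular face is fixed by the reflection $\sigma$ in $\alpha^\perp$. By convexity it meets $\alpha^\perp$. If it does not lie in $\alpha^\perp$, it is counted in (3) with $h=\alpha$.

Otherwise $\alpha$ lies in the span of the set $Z$ of tied points, so $\alpha\cdot z\ne0$ for some $z\in Z$. Then $Z$ contains the two different pairs $\pm z$ and $\pm\sigma z$. There are at most $N\binom N{r-2}=O(n^2/N)\binom Nr$ such sets $Z$, and by (1) they carry $O(n^2U_r/N)$ faces. Summing over the $n^2$ reflections, we lose only $o(U_r)$ faces. $\square$

### 3.3. Games with small weights

Put $L=2^n/n^6$. The next lemma says that in nearly every game of small excess, the threshold must be exponentially small compared with the largest weight. Its branching step is in the style of Matoušek's method for optimization with few violated constraints [10].

**Lemma 3.4.** *For $0\le r\le n/2$, only $o(U)$ threshold sets of excess $r$ have a representation $(w,1)$ with $\|w\|_\infty\le L$.*

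*Proof.* We give each such set $W$ a short description. Round $w$ to a nearest point $\hat w$ of $\frac1n\mathbb Z^n$. This changes each $x\cdot w$ by at most $1/2$. Let $G=\{x:x\cdot\hat w>0\}$. Then $W\subseteq G$ and $|G|\le N$, so $|G\setminus W|\le r$. Also $0<z\cdot\hat w\le3/2$ for $z\in G\setminus W$.

Fix $\tau>1$, depending only on $n$, such that each set under consideration has some representation $(v,1)$ with $x\cdot v\ge\tau$ on $W$. For $Y,S\subseteq Q$, define
$$\mu(Y,S)=\min\{|v|:\ x\cdot v\ge\tau\text{ for }x\in Y,\ \ z\cdot v\le1\text{ for }z\in S\},$$
with value $\infty$ if the constraints are inconsistent. When a minimizer exists it is unique.

Let $v^*$ attain $\mu(W,G\setminus W)$. The optimality conditions express $v^*$ as a nonnegative combination of the vectors $x$ and $-z$ belonging to tight constraints. By Carathéodory's theorem we may take these vectors to be independent. Let $S\subseteq G\setminus W$ be the set of points $z$ that are used. Then $S$ is linearly independent, and $v^*$ also attains $\mu(W,S)$.

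We claim that at most $(n+1)^r$ sets $W$ give the same $(\hat w,S)$. By Helly's theorem, each $Y$ has a subset $Y'$ of at most $n+1$ points with $\mu(Y',S)=\mu(Y,S)$. Fix one such subset for each $(Y,S)$.

If $W\subsetneq Y\subseteq G$, then $v^*$ violates a constraint coming from $Y$. So $\mu(Y,S)>\mu(W,S)$, and $Y'$ must contain a point outside $W$. Starting from $Y=G$, we can therefore reach $W$ by repeatedly deleting one point of $Y'$. This takes exactly $|G|-(N-r)\le r$ steps, which proves the claim.

It remains to count the data $(\hat w,S)$. There are at most $2^{nk}$ sets $S$ of size $k\le r$. Choose $k$ coordinates on which the points of $S$ are independent. Then $\hat w$ is determined by its other $n-k$ coordinates and the $k$ numbers $z\cdot\hat w$. Each coordinate has at most $4nL$ possible values, and each of the $k$ numbers has at most $4n$. The total is at most
$$(n+1)^r\sum_{k\le r}2^{nk}(4n)^nL^{n-k}\le2^{n^2}n^{-3n/2}e^{O(n)}.$$
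This is $o(U)$, because $U\ge2^{n^2-2n}n^{-n}$. $\square$

### 3.4. Floating games

**Lemma 3.5.** *For $0\le r\le n/2$, the number of threshold sets of excess $r$ is at most*
$$\Big(1+o(1)+O(n^{10})\,e^{-\gamma^2(n-2r)^2/(2n)}\Big)U_r,$$
*where $\gamma$ is as in Theorem 2.4(c).*

*Proof.* Fix a representation $(w_W,1)$ of each such set $W$. Move each $x\in Q$ to a point $\tilde x$ with $|\tilde x-x|\le2^{-n}$, keeping antipodal points antipodal. Make the moves so small that $\tilde x\cdot w_W-1$ always has the sign of $x\cdot w_W-1$. Choose them generically, so that the following hold.

- Any $n$ moved points from different pairs are independent.
- Any $n-1$ such points together with a coordinate vector are independent.
- No $n+1$ of the hyperplanes $\tilde x\cdot w=1$ share a point.

Consider the polyhedron
$$K_W=\{w:\ \tilde x\cdot w\ge1\text{ for }x\in W,\ \ \tilde x\cdot w\le1\text{ for }x\notin W\}.$$
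We have scaled the threshold to $1$, so approaching quota $1/2$ corresponds to going to infinity. The floating games are those with $K_W$ bounded.

*Unbounded polyhedra.* If $K_W$ is unbounded, some $d\ne0$ has $\tilde x\cdot d\ge0$ on $W$ and $\tilde z\cdot d=0$ on $Z(W)$. The moved points orthogonal to $d$ come from at most $n-1$ pairs, and representatives of these pairs are independent. So we may adjust $d$ to make all the inequalities strict while keeping the equations.

Then $W=\{x:\tilde x\cdot d>0\}$. Thus $W$ is determined by $r$ pairs and a region in a space of dimension $n-r$. By (1), this case contributes at most $(1+o(1))U_r$ sets.

*Bounded polyhedra.* By Lemma 3.4 we may assume $\|w_W\|_\infty>L$. Choose $h\in\{\pm e_1,\dots,\pm e_n\}$ with $h\cdot w_W>L$, and let $w^*$ maximize $h\cdot w$ on $K_W$. Linear programming duality gives
$$h=\sum_{i=1}^n\lambda_i\tilde x_i,\qquad \tilde x_i\cdot w^*=1,$$
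where the $\tilde x_i$ are independent, $\lambda_i>0$ if $x_i\notin W$, and $\lambda_i<0$ if $x_i\in W$. Genericity ensures that exactly $n$ nonzero terms occur.

Let $I=\{i:\lambda_i>0\}$. For $i\in I$ we also have $-x_i\notin W$, since $-\tilde x_i\cdot w^*<1$. Hence $x_i\in Z(W)$, and $|I|\le r$.

The vector $h$, the $n$ pairs $\pm x_i$ and the subset $I$ of these pairs determine $W$. Indeed, the first two determine each product $\lambda_i\tilde x_i$. Then $I$ determines the points $x_i$, their membership in $W$, and $w^*$. Any other $x$ lies in $W$ exactly when $\tilde x\cdot w^*>1$.

Let $X$ have columns $x_i$, and let $y=\lambda/|\lambda|$. Since $\sum\lambda_i=h\cdot w^*>L$, we have
$$|Xy|\le\frac{\sqrt n}{L}+\sqrt n\,2^{-n}\le n^72^{-n},\qquad\sum_{i\in I}|y_i|>\frac12\|y\|_1.\tag{4}$$
The numbers $|y_i|$ depend only on $h$ and the pairs.

We count the choices of $h$ and the pairs by probability. A set of $n$ pairs gives $2^nn!$ sign matrices. So an event of probability $P$ that is invariant under permuting and negating columns accounts for at most $2n\cdot PN^n/n!\le2^nPU$ choices.

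Suppose first that $\|y\|_1\le\gamma\sqrt n$. The event in Theorem 2.4(c) contains the event that two columns agree up to sign. By inclusion–exclusion, the latter has probability at least $n(n-1)2^{-n}-n^44^{-n}$. Our matrices avoid it, so we may take
$$P\le(n^7+1)2^{-n}e^{-\eta n}+n^44^{-n}.$$
There are at most $(r+1)\binom nr\le2n\binom{n-1}r$ choices for $I$. This case contributes $o(U_r)$.

Suppose next that $\|y\|_1>\gamma\sqrt n$. By Theorem 2.4(b), there are $O(n^8U)$ choices of $h$ and the pairs. Fix one, and fix $k\le r$. Put each index into a random set $I$ independently with probability $k/n$. By Hoeffding's inequality, the second condition in (4) holds with probability at most
$$\exp\big(-2(1/2-k/n)^2\|y\|_1^2\big)\le e^{-\gamma^2(n-2r)^2/(2n)}.$$
The event $|I|=k$ has probability at least $1/(n+1)$. Hence at most $(n+1)\binom nk e^{-\gamma^2(n-2r)^2/(2n)}$ sets of size $k$ satisfy the condition. Summing over $k\le r$ gives the last term in the lemma. $\square$

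*Proof of Theorem 3.2.* Let $\mathcal F$ be the family of threshold sets of excess $r$. By Lemma 2.3(a), it has $a_n(N+r)$ orbits. Lemma 3.3 gives at least $(1-o(1))U_r/|\Gamma|=(1-o(1))\binom{n-1}rb_n$ orbits of strict majority sets. Lemmas 3.5 and 2.3(b) give the upper bound with the factor $n^C$.

If $r\le n/2-C\sqrt{n\log n}$ and $C$ is large enough, Lemma 3.5 gives $|\mathcal F|\le(1+o(1))U_r$. Lemma 3.3 then forces $|\mathcal F'|=o(U_r)$. By Lemma 2.3(b), there are at most $(1+o(1))\binom{n-1}rb_n$ orbits. Duality gives the ranks $N-r$. $\square$

## 4. The width of the poset

The *width* of a poset is the size of its largest antichain.

**Theorem 4.1.** *The width of $\mathcal W_n$ is*
$$2^{n+o(n)}b_n=2^{-n+o(n)}|\mathcal W_n|.$$
*The same estimate holds for the size of the largest rank, and for the sizes of the ranks $N\pm\lfloor n/2\rfloor$.*

Theorem 3.2 supplies the lower bounds. For the upper bound, we charge each game to a hyperplane through $n$ points of the cube. We then bound the number of these hyperplanes by an integral, which we estimate along vertical lines.

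Throughout this section, fix $0<\varepsilon<1/10$ and take $\nu$ from Theorem 2.4(d). Implied constants may depend on $\varepsilon$. Put
$$m=n+1,\qquad\delta=2^{-(1-\varepsilon)n},\qquad j=\lfloor n/\log^2n\rfloor,\qquad\kappa=\frac{1+3\varepsilon}{\sqrt{2\pi}}<1.$$
Let $\omega$ be the volume of the unit ball in $\mathbb R^n$.

### 4.1. How coalition weights are spaced

Let $\operatorname{tail}(w)$ be the norm of $w$ after its $j$ coordinates of largest absolute value are deleted. This is the distance from $w$ to the vectors with at most $j$ nonzero entries, so it is a $1$-Lipschitz function. Let
$$\Omega=\{w\in\mathbb R^n:\ |w|\le2/\nu,\ \ |\operatorname{tail}(w)-1|\le\varepsilon\}.$$
A *scale* is one of the numbers $\delta,2\delta,4\delta,\dots$. Write $\phi_s$ for the centered normal density with standard deviation $s$, and set
$$\rho_s(w,\theta)=2^{-n}\sum_{x\in Q}\phi_s(x\cdot w-\theta).$$
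This measures how often the game changes along the vertical line above $w$, near height $\theta$.

**Definition 4.2.** A vector $w\in\Omega$ is *lumpy* if $\rho_s(w,\theta)>\kappa$ for some scale $s$ and some $\theta\in\mathbb R$.

The next lemma is a form of Tikhomirov's inversion of randomness [12]. The method of Fourier moments in its proof appears in [4], where it reaches finer scales with an unspecified constant in place of $\kappa$. We need the sharp constant because it will be raised to the power $n$.

**Lemma 4.3.** *For every fixed $K$ and all large $n$, the lumpy vectors have volume at most $e^{-Kn}\omega$.*

*Proof.* By Fourier inversion,
$$\rho_s(w,\theta)=\frac1{2\pi}\int_{\mathbb R}e^{-\mathrm i\xi\theta-s^2\xi^2/2}\prod_{i=1}^n\cos(\xi w_i)\,d\xi.$$
Put $T=\nu\sqrt j/2$, and let $H=H_s(w,\theta)$ be the contribution of $|\xi|>T$, which is real.

For $w\in\Omega$, each coordinate in the tail has absolute value at most $1/T$. Since $|\cos t|\le e^{-t^2/2}$ for $|t|\le1$, the range $|\xi|\le T$ contributes at most
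$$\frac1{\sqrt{2\pi}\operatorname{tail}(w)}\le\frac{1+2\varepsilon}{\sqrt{2\pi}}.$$
The function $\rho_s(w,\cdot)$ is $\delta^{-2}$-Lipschitz and attains its maximum in $[-n,n]$. So a lumpy $w$ has $H_s(w,\theta)>\varepsilon/3$ for some scale $s\le1$ and some $\theta\in\delta^3\mathbb Z\cap[-n,n]$. There are $e^{O(n)}$ such choices of $(s,\theta)$. Fix one.

Let $w$ have independent normal coordinates of mean $0$ and variance $1/n$, and put $k=2\lceil\log^3n\rceil$. Expanding the $k$th power and averaging over $w$ gives
$$\mathbb E H^k\le\int_{\xi\in\mathbb R^k,\ \min_l|\xi_l|>T}e^{-s^2|\xi|^2/2}F(\xi)^n\,d\xi,\qquad F(\xi)=2^{-k}\sum_{y\in\{-1,1\}^k}e^{-(y\cdot\xi)^2/(2n)}.$$

We bound $F$ in two ways. First, by Erdős's form of the Littlewood–Offord lemma [3], an interval of length $2T$ contains $y\cdot\xi$ for at most a fraction $k^{-1/2}$ of the vectors $y$. Summing over intervals gives $F\le f$ on the domain of integration, where
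$$f=O\Big(\frac{\sqrt n}{T\sqrt k}\Big)=o(1).$$

Second, let $d=d(\xi)$ be the dimension of the span of the sign vectors $y$ with $|y\cdot\xi|\le\sqrt{2kn}$. A subspace of dimension $d$ contains at most $2^d$ sign vectors, so $F\le2^{d-k}+e^{-k}\le2^{d-k+1}$. Together, the two bounds give
$$F^n\le f^{\varepsilon n}\,2^{(1-\varepsilon)n(d-k+1)}\le(2f^\varepsilon)^n\delta^{k-d}.$$

To integrate over the set where $d(\xi)=d$, choose $d$ independent sign vectors with $|y\cdot\xi|\le\sqrt{2kn}$. There are at most $2^{k^2}$ choices. Complete them to a basis using coordinate vectors, and take the inner products of $\xi$ with this basis as new variables. The determinant of the basis is a nonzero integer. So the integral of $e^{-s^2|\xi|^2/2}$ over this set is at most
$$2^{k^2}(2\sqrt{2kn})^d(\sqrt{2\pi}/s)^{k-d}\le e^{o(n)}\delta^{d-k}.$$

Thus $\mathbb EH^k\le e^{o(n)}(2f^\varepsilon)^n$. By Markov's inequality and a union bound, $w$ is lumpy with probability at most $e^{O(n)}f^{\varepsilon n}$. Its density on $\Omega$ is at least $e^{-O(n)}/\omega$. Since $f\to0$, the lemma follows. $\square$

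### 4.2. From games to random hyperplanes

For $x\in Q$ write $\bar x=(x,-1)\in\mathbb R^m$. Let $x_1,\dots,x_n$ be independent uniform points of $Q$, and let $A$ be the matrix with rows $\bar x_i$. Multiplying its rows by random signs gives a random sign matrix with the same null vectors and the same $A^{\mathsf T}A$.

For a family $\mathcal F$ of threshold sets, let $C_{\mathcal F}\subseteq\mathbb R^m$ be the closure of the set of all representations of its members. It is invariant under positive scaling.

**Lemma 4.4.** *Let $\mathcal F$ be a family of threshold sets of nonnegative excess, and let $P_{\mathcal F}$ be the probability that $A$ has a nonzero null vector in $C_{\mathcal F}$. Then*
$$|\mathcal F|\le\big(P_{\mathcal F}+O(n2^{-n})\big)\frac{2^{n^2}}{n!}.$$

*Proof.* The members of $\mathcal F$ correspond to regions of the arrangement $x\cdot w=1$ in $\mathbb R^n$. Translate the hyperplanes generically, so that hyperplanes with a common point have independent normals. For small enough translations every region survives. Moreover, if $n$ translated hyperplanes meet at a vertex of a surviving region, then the original hyperplanes meet in the closure of the original region.

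Fix a generic point $o$. For each surviving region, let $p$ be the point of its closure nearest to $o$, and record the set of hyperplanes through $p$. This set determines $p$, which is the projection of $o$ onto their intersection. It also determines the region, since $o-p$ is a combination of the normals with nonzero coefficients, whose signs specify the side of each recorded hyperplane.

There are $O(n2^{-n})2^{n^2}/n!$ sets of fewer than $n$ hyperplanes. A set of exactly $n$ hyperplanes recorded for a member of $\mathcal F$ gives $n!$ matrices $A$ with a null vector $(w,1)\in C_{\mathcal F}$. $\square$

**Lemma 4.5.** *Let $D=e^{2\varepsilon n}\sqrt{n!}$. With probability at least $1-4^{-n}$,*
$$\det(A^{\mathsf T}A+\varepsilon^2mI)\le D^2.$$

*Proof.* We may take $A$ to be a random sign matrix. Let $A_S$ consist of the rows indexed by $S$. Expanding in principal minors gives
$$\det(A^{\mathsf T}A+\varepsilon^2mI)=\sum_{S\subseteq\{1,\dots,n\}}(\varepsilon^2m)^{m-|S|}\det(A_SA_S^{\mathsf T}).$$
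Each determinant on the right is the product of the squared distances of the rows of $A_S$ from the spans of the preceding rows.

Let $p=\lceil1/\varepsilon\rceil$. For an orthogonal projection $\Pi$ of rank $d$, a random sign vector $x$ and a standard normal vector $g$, we have
$$\mathbb E|\Pi x|^{2p}\le\mathbb E|\Pi g|^{2p}\le(d+2p)^p.$$
To see the first inequality, write $|\Pi x|^{2p}$ as a constant times the mean of $(\Pi g'\cdot x)^{2p}$ over an independent standard normal vector $g'$. Then compare the even moments of $x$ and $g$ term by term.

Exposing the rows one at a time, we find that the $L^p$ norm of $\det(A_SA_S^{\mathsf T})$ is at most
$$\prod_{d=l+1}^m(d+2p)\le n^{O(1)}\,\frac{m!}{l!},\qquad l=m-|S|.$$
There are at most $m^l/l!$ sets $S$ with a given $l$. So the $L^p$ norm of the whole sum is at most
$$n^{O(1)}\,m!\sum_l\frac{(\varepsilon m)^{2l}}{l!^2}\le n^{O(1)}\,n!\,e^{2\varepsilon n}.$$
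Markov's inequality bounds the failure probability by $n^{O(1)}e^{-2\varepsilon pn}\le4^{-n}$. $\square$

### 4.3. Integrating along vertical lines

The argument below is a smoothed form of the Kac–Rice method for counting zeros. The choice of a scale for each null vector follows [12].

**Proposition 4.6.** *If $\mathcal F$ is an antichain of threshold sets under inclusion, then $P_{\mathcal F}\le e^{7\varepsilon n}2^{-n}$ for large $n$.*

*Proof.* Discarding an event of probability at most $e^{\varepsilon n}2^{-n}+4^{-n}$, we assume the conclusions of Theorem 2.4(d) and Lemma 4.5. Fix such a matrix $A$ with a nonzero null vector $u=(w_0,\theta_0)\in C_{\mathcal F}$. Since $j+1\le\nu n$, we have $\operatorname{tail}(w_0)\ge\nu|u|$. Rescale so that $\operatorname{tail}(w_0)=1$. Then $|u|\le1/\nu$.

*Step 1: perturbing the null vector.* Fix a power of two $R\ge4/\varepsilon$. Let $s$ be the largest scale with $\rho_s(u)>R^2$, or let $s=\delta$ if there is none. In either case $\rho_{Rs}(u)\le R^2$. Since $\rho_s\le1/s$, we also have $Rs\le\varepsilon$.

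Let $z$ be a centered normal vector in $\mathbb R^m$ with covariance $s^2(A^{\mathsf T}A+\varepsilon^2mI)^{-1}$. Both $\mathbb E|z|^2$ and each $\mathbb E(\bar x\cdot z)^2$ are at most $s^2/\varepsilon^2\le(Rs)^2/16$. We claim that with probability at least $1/2$,
$$|z|\le Rs,\qquad\rho_s(u+z)\le4R^3,\qquad\rho_{Rs}(u+z)\ge\frac{\rho_s(u)}{2eR}.\tag{5}$$

The first condition fails with probability at most $1/16$.

For the second, $\mathbb E\,\phi_s(\bar x\cdot(u+z))=\phi_{s'}(\bar x\cdot u)$ for some $s'\in[s,Rs]$ depending on $x$, and $\phi_{s'}\le R\phi_{Rs}$. Hence $\mathbb E\rho_s(u+z)\le R^3$, and the condition fails with probability at most $1/4$.

For the third, give each $x$ the mass $\phi_s(\bar x\cdot u)$. With probability at least $7/8$, the points with $|\bar x\cdot z|\le Rs$ carry at least half of the total mass. Now use the inequality $\phi_{Rs}(a+b)\ge\phi_s(a)/(eR)$, valid for $|b|\le Rs$. The three failure probabilities sum to less than $1/2$, which proves the claim.

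*Step 2: an integral bound.* Define the following subsets of $\Omega\times[-2/\nu,2/\nu]$, which do not depend on $A$.

- For each scale $s\le1$, the set $V_s$ consists of the points $(w,\theta)$ with $w$ lumpy and $\rho_s(w,\theta)\le4R^3$.
- The set $V'$ consists of the points $(w,\theta)$ within distance $R\delta$ of $C_{\mathcal F}$ such that $w$ is not lumpy and $|\operatorname{tail}(w)-1|\le R\delta$.

Suppose (5) holds. If $\rho_s(u)>R^2$, then $\rho_{Rs}(u+z)>1$, so the weight part of $u+z$ is lumpy. Therefore either $u+z\in V_s$, or $s=\delta$ and $u+z\in V'$.

Because $Au=0$, the density of $u+z$ at a point $v$ is at most $(D/s)\prod_i\phi_s(\bar x_i\cdot v)$. So every matrix under consideration satisfies
$$\frac12\le\sum_{s\le1}\frac Ds\int_{V_s}\prod_i\phi_s(\bar x_i\cdot v)\,dv+\frac D\delta\int_{V'}\prod_i\phi_\delta(\bar x_i\cdot v)\,dv,$$
where the sum is over scales. The right side is nonnegative for every $A$. Averaging over the independent points $x_i$ gives
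$$P_{\mathcal F}\le e^{\varepsilon n}2^{-n}+4^{-n}+\sum_{s\le1}\frac{2D}s\int_{V_s}\rho_s^n+\frac{2D}\delta\int_{V'}\rho_\delta^n.\tag{6}$$

Stirling's formula gives $D\omega=e^{2\varepsilon n+o(n)}(2\pi)^{n/2}$. So the sum over scales is at most $e^{O(n)}/\omega$ times the volume of the lumpy vectors. By Lemma 4.3, it is at most $4^{-n}$.

*Step 3: using the antichain.* Put $\ell=R\delta\sqrt m$. If $(w,\theta)\in V'$, then some $W\in\mathcal F$ satisfies
$$\{x:x\cdot w>\theta+\ell\}\subseteq W\subseteq\{x:x\cdot w\ge\theta-\ell\}.$$
Suppose $(w,\theta_1)$ and $(w,\theta_2)$ lie in $V'$, with corresponding sets $W_1$ and $W_2$. If some $x$ had $\theta_1+\ell<x\cdot w<\theta_2-\ell$, then $W_2$ would be a proper subset of $W_1$. This cannot happen in an antichain.

Fix $w$ whose vertical line meets $V'$, and let $a$ and $b$ be the infimum and supremum of the heights at which it does. We have shown that no value $x\cdot w$ lies strictly between $a+\ell$ and $b-\ell$.

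The heights in $[a,b]$ within $2\ell$ of an endpoint have total length at most $4\ell$, and $\rho_\delta\le\kappa<1$ there. All other heights in $[a,b]$ are at distance at least $\ell$ from every $x\cdot w$. Hence
$$\int_a^b\rho_\delta(w,\theta)\,d\theta\le4\ell+2e^{-R^2m/2}\le5\ell,\qquad\text{so}\qquad\int_a^b\rho_\delta(w,\theta)^n\,d\theta\le5\ell\,\kappa^{n-1}.$$

To bound the volume of the relevant vectors $w$, choose the positions and values of their $j$ largest coordinates. This contributes a factor at most $\binom nj(4/\nu)^j$. The other coordinates lie in a shell of thickness $2R\delta$ about the unit sphere of $\mathbb R^{n-j}$. Since $j\log n=o(n)$, the volume is at most $e^{o(n)}\delta\omega$.

The last term of (6) is therefore at most
$$e^{o(n)}D\omega\,\kappa^n\delta=e^{2\varepsilon n+o(n)}(1+3\varepsilon)^n\,2^{-(1-\varepsilon)n}\le e^{6\varepsilon n}2^{-n}.$$
Adding the terms of (6) completes the proof. $\square$

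*Proof of Theorem 4.1.* Take an antichain in $\mathcal W_n$, and let $\mathcal F$ be the union of the $\Gamma$-orbits of its members. By Lemma 2.3(a), $\mathcal F$ is an antichain under inclusion.

Apply Lemma 4.4 and Proposition 4.6 to its members of nonnegative excess, and separately to the duals of the rest. As $\varepsilon$ is arbitrary,
$$|\mathcal F|\le2^{-n+o(n)}\frac{2^{n^2}}{n!}=2^{n+o(n)}U.$$
By Lemma 2.3(b), the original antichain has at most $(9|\mathcal F|+o(U))/|\Gamma|\le2^{n+o(n)}b_n$ members.

Every rank is an antichain. By Theorem 3.2, the ranks $N\pm\lfloor n/2\rfloor$ each have at least $(1-o(1))\binom{n-1}{\lfloor n/2\rfloor}b_n=2^{n-o(n)}b_n$ members. The expression in terms of $|\mathcal W_n|$ follows from (2). $\square$

A chain contains at most $2^n-1$ games, so at least $|\mathcal W_n|/2^n$ chains are needed to cover the poset. By Dilworth's theorem, this obvious bound has the right exponential order.

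**Corollary 4.7.** *The poset $\mathcal W_n$ can be partitioned into $2^{o(n)}|\mathcal W_n|/2^n$ chains.*

## 5. Future directions

Theorem 4.1 bounds every rank from above, but we have not proved matching lower bounds for individual ranks farther than $n/2$ from the middle. We expect that there is no second waist.

**Conjecture 5.1.** *If $r\ge n/2$ and $r=o(2^n)$, then $a_n(N\pm r)=2^{n+o(n)}b_n$.*

In this range floating games must eventually take over, and it would be interesting to describe the transition when $r-n/2$ is of order $\sqrt n$. We also do not know whether the factor $2^{o(n)}$ between the width and the largest rank can be removed, that is, whether $\mathcal W_n$ is Sperner.
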